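# A Converse to the Generalized Bellman Equation: A Complexity Dichotomy for Smooth, Invertible and Controllable Cost Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Bellman Equation (GBE) of Jones and Peet solves Multi-Stage Optimization Problems (MSOPs) whose cost $J$ is computed by a scalar monotone backward recursion. We ask which costs computed by a *vector* backward recursion can be optimized efficiently over finite-state systems, by any method. Suppose the recursion is analytic, semialgebraic, invertible and controllable, and its output map has no critical points. Assuming FPT $\ne$ W[1], we prove that its MSOPs can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ if and only if each inequality $J\ge\lambda$ is decided by a scalar monotone recursion. In that case the GBE, with bisection on $\lambda$, is such an algorithm. The rank of one bordered Hessian determines which case holds. The hardness half needs neither controllability nor global invertibility. As an application, adding an arbitrary running cost to a locally invertible analytic semialgebraic recursion whose stages interact always gives a W[1]-hard problem.

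## 1 Introduction

Many problems of planning and control take the form of a Multi-Stage Optimization Problem (MSOP):

$$
\begin{aligned}
&\min_{\mathbf u,\mathbf x}\ J(\mathbf u,\mathbf x)\quad\text{subject to}\\
&x(0)=x_0,\quad x(t+1)=f(x(t),u(t),t),\quad x(t)\in X_t,\quad u(t)\in U,
\end{aligned}\tag{1}
$$

where $\mathbf u=(u(0),\dots,u(T-1))$ and $\mathbf x=(x(0),\dots,x(T))$. Bellman's equation [2] solves (1) when $J$ is a sum of stage costs. Jones and Peet [15] treat the larger class of *monotonically backward separable* costs

$$
J=g_0\big(x(0),u(0),g_1(x(1),u(1),\dots g_T(x(T))\dots)\big),
$$

where each $g_t$ is real-valued and nondecreasing in its last argument. On a finite-state system these costs are minimized by the Generalized Bellman Equation (GBE)

$$
V(x,T)=g_T(x),\qquad V(x,t)=\min_u g_t\big(x,u,V(f(x,u,t),t+1)\big).\tag{2}
$$

They also show that the class is not closed under addition. Sums and other functions of such costs are instead computed by a vector recursion,

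$$
z(T)=z_T(x(T)),\qquad z(t)=\phi\big(a(x(t),u(t),t),\,z(t+1)\big),\qquad J=H(z(0)),\tag{3}
$$

with $z(t)\in\mathbb R^k$. The maps $\phi$ and $H$ fix the type of cost. The stage data $a$, such as prices or stopping probabilities, belong to the instance. This raises the question of whether a further generalization of (2), or an unrelated algorithm, can handle such costs efficiently.

We answer this question for analytic semialgebraic recursions that are invertible and controllable, and whose output $H$ has no critical points. Theorem 15 shows that there are two cases.

1. For every level $\lambda$, the sign of $J-\lambda$ is the sign of a monotonically backward separable cost. The GBE and bisection then solve (1) in polynomial time.
2. Problem (1) is W[1]-hard with parameter $T$. Under the Exponential Time Hypothesis (ETH), instances of size $L$ cannot be solved in time $F(T)L^{o(\log T)}$ for any computable $F$.

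Unless FPT $=$ W[1], the GBE with a line search therefore solves every cost in this class that any polynomial-time algorithm solves. The line search is needed only when the scalar recursions are affine (Theorem 16). In Section 5 we apply these results to sums of costs and to the $k$-separable costs of Li and Haimes [19].

The proof has two main ideas. First, along a generic trajectory, the effect of a small change of data can be reproduced, together with its interactions with other stages, in any sufficiently long time window. One interaction between past and future can therefore be spread over an arbitrarily long horizon and used to encode the clique problem. Second, if no such interaction exists, the images of a level set of $H$ under the stage maps never cross. They form a one-parameter family of hypersurfaces, and the parameter is the scalar required by (2).

Monotonicity has long been used as a sufficient condition for dynamic programming [4,17]. Recent work on Bellman recursions and state augmentation for non-additive costs includes [13,16,24,25]. Jones and Peet [15] conjecture a converse in terms of the Principle of Optimality. We do not address that conjecture; our converse concerns all algorithms, whether or not they use optimal subproblems. For functions of additive costs, hardness results appear in [21], and an exact $n^{O(\log n)}$ algorithm for a quasi-concave objective on $n$-node graphs appears in [22]. We know of no earlier classification for nonlinear recursions.

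Several of our tools have earlier sources. Lemma 9 adapts the recursive lower-bound constructions for parametric shortest paths [6,11,20], and reuses a counter in the manner of [3]. The rank stabilization in Lemma 7 is an argument from discrete-time accessibility theory [14], applied here to jets. Derivative tests for separability go back to Leontief [18], and bordered mixed Hessians are used for communication bounds in [8]. Searching over the level is classical in fractional programming [9].

## 2 Multi-Stage Optimization Problems With Vector Backward Separable Cost Functions

We call a map *Nash* if it is real analytic and its graph is a semialgebraic set defined over $\mathbb Q$. Write $\phi_a=\phi(a,\cdot)$. For a word $w=(a_0,\dots,a_{T-1})$ write

$$
\phi_w=\phi_{a_0}\circ\dots\circ\phi_{a_{T-1}},\qquad J_T(w,z)=H(\phi_w(z)).
$$

**Definition 1.** A **recursion** is a pair of Nash maps $\phi:A\times Z\to Z$ and $H:Z\to\mathbb R$, where $A\subset\mathbb R^m$ and $Z\subset\mathbb R^k$ are nonempty, open and connected, and $\partial\phi/\partial z$ is everywhere invertible. It is **regular** if also:

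* **(R1)** $Z=\mathbb R^k$ and each $\phi_a$ is a bijection.
* **(R2)** There is $r$ such that for all $z,z'$ some $w\in A^r$ satisfies $\phi_w(z)=z'$.
* **(R3)** $dH$ vanishes nowhere.

**Definition 2.** Fix a recursion. An **instance** is a feasible MSOP (1) with cost (3), in which $U$ and the $X_t$ are finite, and $f$, $a$ and $z_T$ are given by tables, the last two with rational entries. It also contains a rational accuracy $\varepsilon\in(0,1]$ and an integer $R$, promised to satisfy $|z(t)|\le R$ along all feasible trajectories. Its size $L$ is the total number of bits. To **solve** it is to output a feasible input sequence whose cost is within $\varepsilon$ of the minimum.

We next define the structure needed by the GBE, and the obstruction to it.

**Definition 3.** A recursion is **levelwise monotonically backward separable** if, for each $\lambda\in H(Z)$, there are an open interval $I$, smooth submersions $v_t:Z\to I$ and smooth maps $g_t:A\times I\to I$, for $t\ge0$, such that $v_0$ has the same sign as $H-\lambda$ and

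$$
v_t(\phi_a(z))=g_t(a,v_{t+1}(z)),\qquad \partial g_t(a,y)/\partial y>0 .\tag{4}
$$

On every instance, $J^\lambda:=v_0(z(0))$ is then monotonically backward separable and has the sign of $J-\lambda$.

**Definition 4.** For $0<t<T$, split $w=w'w''$ after $t$ letters and let

$$
\mathcal B_{t,T}(w,z)=\begin{bmatrix}\partial_{w'}\partial_{w''}J_T&(\partial_{w'}J_T)^{\top}\\ \partial_{w''}J_T&0\end{bmatrix}.
$$

The recursion is **twisted** if some $\mathcal B_{t,T}$ has rank at least $3$ at some point, and **untwisted** otherwise.

Suppose both gradients in $\mathcal B_{t,T}$ are nonzero at a point. The rank is then at least $3$ exactly when there are directions $\alpha$ in $w'$ and $\beta$ in $w''$ with

$$
\partial_\alpha J_T=\partial_\beta J_T=0,\qquad \partial_\alpha\partial_\beta J_T\ne0 .\tag{5}
$$

That is, an early change and a late change are each neutral to first order, but interact at second order. If the rank is at least $3$ somewhere, neither gradient vanishes identically. By analyticity, both gradients are then nonzero and (5) is solvable on an open dense set.

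**Lemma 5.** *A levelwise monotonically backward separable recursion is untwisted.*

**Proof.** Consider a point where both gradients are nonzero, and let $\lambda$ be the value of $J_T$ there. Since $v_0$ is a submersion, $H-\lambda$ is a smooth multiple of $v_0$. Hence $J_T-\lambda=\kappa J^\lambda$ with $\kappa$ smooth and nonzero at the point.

Suppose $\partial_\alpha J_T=\partial_\beta J_T=0$. Then the same holds for $J^\lambda$. By (4), $J^\lambda=g(w',v_t(\phi_{w''}(z)))$ for a map $g$ with positive derivative in its last argument. Thus $\partial_\beta v_t(\phi_{w''}(z))=0$. It follows that $\partial_\alpha\partial_\beta J^\lambda=0$, and so $\partial_\alpha\partial_\beta J_T=0$. $\blacksquare$

We use the following known results.

**Theorem 6.**

1. [1] *The first-order theory of the reals is decidable, and witnesses to existential statements can be approximated to any accuracy. For a fixed formula with rational parameters of $\ell$ bits, this takes time polynomial in $\ell$ and the number of bits requested. A nonzero value of a fixed semialgebraic function, defined over $\mathbb Q$, at such parameters has modulus between $2^{-O(\ell)}$ and $2^{O(\ell)}$.*
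2. [7,10] *Deciding whether an $N$-vertex graph has a $K$-clique is W[1]-complete with parameter $K$. Under ETH it cannot be done in time $F(K)N^{o(K)}$ for any computable $F$.*

Thus FPT $\ne$ W[1] says that the clique problem has no algorithm with running time $F(K)N^{O(1)}$. This follows from ETH.

### 2.1 Moving A Variation From One Time To Another

Fix $(w,z)$ and let $p=\phi_w(z)$. A direction $\alpha$ in the data defines a vector field near $p$,

$$
\eta_\alpha=(\partial_\alpha\phi_w)\circ\phi_w^{-1},
$$

where we take the local inverse sending $p$ to $z$. We write $\eta H$ for the derivative of $H$ along a field $\eta$. If the stages changed by $\alpha$ all precede those changed by $\beta$, the chain rule gives

$$
\partial_\alpha J_T=(\eta_\alpha H)(p),\qquad \partial_\alpha\partial_\beta J_T=\eta_\beta(\eta_\alpha H)(p).\tag{6}
$$

These quantities depend only on the 1-jets of the fields, that is, their values and first derivatives at $p$. Let $\mathcal E(w,z)$ be the vector space of 1-jets at $p$ of all the $\eta_\alpha$. Its dimension is at most

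$$
n:=k(k+1).
$$

A local diffeomorphism pushes 1-jets of fields forward by a linear isomorphism, and

$$
\mathcal E(w'w'',z)=\mathcal E(w',\phi_{w''}(z))+(\phi_{w'})_*\,\mathcal E(w'',z).\tag{7}
$$

A *window* is a set of consecutive stages.

**Lemma 7.** *For any recursion, let $\rho$ be the largest dimension of $\mathcal E(w,z)$ over all words $w$ and all $z$. For each $T\ge n$ there is an open dense set of $(w,z)\in A^T\times Z$ on which $\mathcal E(w,z)$ has dimension $\rho$, and is produced by the directions supported in any single window of length $n$.*

**Proof.** Let $\rho_l$ be the largest dimension for words of length $l$, with $\rho_0=0$. By analyticity it is attained on an open dense set $O_l\subset A^l\times Z$. By (7), $\rho_l$ is nondecreasing.

Consider the map sending $(w,z)$ to the letters of a window and the vector to which they are applied. It is a submersion, because $\partial\phi/\partial z$ is invertible. So on an open dense set of $(w,z)$, every window of every length $l$ produces a subspace of $\mathcal E(w,z)$ of dimension $\rho_l$.

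Suppose $\rho_{l+1}=\rho_l$ with $l\ge1$. On this set, two windows of length $l$ shifted by one stage each produce the same space as their union. Hence all windows of length $l$ produce one space, which is $\mathcal E(w,z)$. Since the word may be arbitrarily long, $\rho=\rho_l$. Also $\rho=0$ if $\rho_1=0$. The sequence $\rho_l$ therefore increases strictly until it reaches $\rho\le n$, and so $\rho_n=\rho$. $\blacksquare$

**Lemma 8.** *Suppose the recursion is twisted. For all large $T$, on an open dense subset of $A^T\times Z$, the conclusion of Lemma 7 holds and $\mathcal E(w,z)$ contains jets $\eta_1,\eta_2,\zeta$ with*

$$
\eta_1H=\eta_2H=0,\qquad \zeta H=1,\qquad \eta_2(\eta_1H)=-2\qquad\text{at }p.\tag{8}
$$

*Moreover, a recursion is twisted if and only if $\mathcal B_{n,2n}$ has rank at least $3$ somewhere.*

**Proof.** Suppose the twist occurs at horizon $T_0$. As in Lemma 7, on an open dense set the first $T_0$ letters of $w$, with the vector to which they are applied, give nonzero gradients and a solution of (5). Equations (6) and (7) give (8) after scaling.

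For the last claim, realize $\eta_1$ and $\zeta$ in the first $n$ stages, and $\eta_2$ and $\zeta$ in the next $n$. By (6), $\mathcal B_{n,2n}$ has rank at least $3$. The other implication is the definition. $\blacksquare$

## 3 Twisted Cost Functions Are Intractable

We first build a system whose small state cannot remember $K$ vertices of a graph. A single square in the cost forces it to choose the same $K$ vertices repeatedly.

**Lemma 9.** *Given $K\ge2$ and an $N$-vertex graph, one can construct, in time polynomial in $3^K$ and $N$, a finite-state system with additive costs $P,Q,P',\Pi$ and the following property. Its horizon $M$ depends only on $K$, and $3^{K-1}\le M\le K^23^K$. Certain input sequences, called good, spell out a $K$-clique, and every $K$-clique gives one. Both*

$$
Q-P^2\qquad\text{and}\qquad \Pi+(P')^2
$$

*vanish on good sequences and are at least $1/(4M)$ on all others.*

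**Proof.** **Part 1 of proof: the system.** Inputs are vertices $u\in\{0,\dots,N-1\}$. Each stage has a level $i\in\{1,\dots,K\}$ and a sign $\sigma=\pm1$, and updates a counter by $s\leftarrow s+\sigma u$. Initially $s=0$. Define blocks of stages by

$$
S_i^\sigma=S_{i-1}^+S_{i-2}^+\cdots S_1^+\ \ c\ \ S_1^-\cdots S_{i-2}^-S_{i-1}^-,
$$

where the center $c$ is one stage of level $i$ and sign $\sigma$. The block has $3^{i-1}$ stages. We call the displayed sub-blocks the children of $c$. The full schedule is the concatenation of $S_i^+S_j^+$ over all pairs $i<j$. Every stage is the center of exactly one block, and $|s|\le MN$ throughout.

In each top-level pair $S_i^+S_j^+$, a second register stores the input at the first center. At the second center, $\Pi$ is charged $1$ unless the two inputs are adjacent vertices.

A level $i$ is *unanimous* if all its stages receive the same input $\nu_i$. A sequence is good if every level is unanimous and $\Pi=0$. For unanimous levels, $\Pi=0$ means that $\nu_1,\dots,\nu_K$ form a clique.

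Number the pairs of successive stages of equal level as $(c_e,c_e')$, and let $P'=\sum_e(2N)^e(u_{c_e}-u_{c_e'})$. This integer vanishes exactly when all levels are unanimous. That proves the claim for $\Pi+(P')^2$.

**Part 2 of proof: the costs $P$ and $Q$.** Let $B=64M^3N^2$ and $\omega_i=B^{K-i}$, and let $m_i$ be the number of stages of level $i$. Consider a stage $c$ with level $i$, sign $\sigma$ and input $u$. For $j<i$, let $\Delta_{c,j}$ be the total increase of $s^2$ across its two children $S_j^+$ and $S_j^-$. Put

$$
p_c=\frac{\omega_iu}{m_i},\qquad
q_c=\frac1{m_i}\Big(\omega_i^2u^2-\sigma\omega_i\sum_{j<i}\omega_j\Delta_{c,j}\Big),
$$

and let $P=\sum_cp_c$ and $Q=\Pi+\sum_cq_c$. Each value of $s^2$ used here is a function of the state and input at one stage. After regrouping terms by time, $Q$ is therefore additive.

Suppose levels $1,\dots,j$ are unanimous. By induction, a block $S_l^\pm$ with $l\le j$ changes $s$ by $\pm\nu_l$. If the child $S_j^+$ of $c$ takes $s_0$ to $s_0+\nu_j$, then the child $S_j^-$ takes $s_0+\sigma u+\nu_j$ to $s_0+\sigma u$. Hence

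$$
\Delta_{c,j}=-2\sigma u\nu_j .\tag{9}
$$

**Part 3 of proof: the estimate.** Let $h$ be the smallest level that is not unanimous, with $h=K+1$ if there is none. Put $P_j=\sum_{l\le j}\omega_l\nu_l$ for $j<h$, and $\mu=P-P_{h-1}$. We have

$$
Q-\Pi-P^2=P^2+\sum_c(q_c-2Pp_c).
$$

For a stage of level $i\le h$, Eqn. (9) gives

$$
m_i(q_c-2Pp_c)=(P-P_{i-1}-\omega_iu)^2-(P-P_{i-1})^2 .
$$

The levels below $h$ telescope to $\mu^2-P^2$. If $h=K+1$, then $\mu=0$ and $Q-P^2=\Pi$, as required. Otherwise

$$
Q-\Pi-P^2=\frac1{m_h}\sum_{c\text{ of level }h}(\mu-\omega_hu_c)^2+\sum_{c\text{ of level}>h}(q_c-2Pp_c).\tag{10}
$$

Two inputs of level $h$ differ, so the first term is at least $\omega_h^2/(2M)$.

For the second term, note that $0\le\mu\le2N\omega_h$ and $|\Delta_{c,j}|\le2M^2N^2$. For a stage of level $i>h$, using (9) for $j<h$ gives

$$
m_i(q_c-2Pp_c)=\omega_i^2u^2-2\omega_iu\mu-\sigma\omega_i\sum_{h\le j<i}\omega_j\Delta_{c,j}\ \ge\ -8M^2N^2\omega_i\omega_h .
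$$

The second term of (10) is thus at least $-16M^2N^2\omega_h^2/B=-\omega_h^2/(4M)$. Since $\omega_h\ge1$ and $\Pi\ge0$, the claim follows. $\blacksquare$

We now embed this system in an arbitrary twisted recursion.

**Theorem 10.** *Fix a twisted recursion, not necessarily regular, and nonempty open sets $A_0\subset A$ and $Z_0\subset Z$. Solving its instances is W[1]-hard with parameter $T$, even if all stage data lie in $A_0$ and all terminal vectors lie in $Z_0$. Under ETH these instances cannot be solved in time $F(T)L^{o(\log T)}$ for any computable $F$.*

**Proof.** Shrink $A_0$ and $Z_0$ to rational boxes. Take a clique instance with $K$ large, and let $M$ be as in Lemma 9. Put $T=2Mn$. Choose a rational point $(w,z)\in A_0^T\times Z_0$ as in Lemma 8, and let $\lambda=J_T(w,z)$ and $b_j=\eta_j(\eta_jH)(p)$ for $j=1,2$.

**Part 1 of proof: a normal form.** Split $w$ into $2M$ windows of length $n$. Let $j(i)=1$ for $i\le M$ and $j(i)=2$ for $i>M$. By Lemma 7 there are directions $\alpha_i$ and $\kappa_i$, supported in window $i$, whose jets are $\eta_{j(i)}$ and $\zeta$. Put $d_i=\partial_{\alpha_i}^2J_T$. Given numbers $p_i,q_i$ of modulus at most $W\ge1$, perturb window $i$ by

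$$
\delta\,p_i\alpha_i+\delta^2\Big(q_i+\tfrac12(b_{j(i)}-d_i)p_i^2\Big)\kappa_i .\tag{11}
$$

By (6) and (8), $\partial_{\alpha_i}J_T=0$ and $\partial_{\kappa_i}J_T=1$. For $i<i'$, the derivative $\partial_{\alpha_i}\partial_{\alpha_{i'}}J_T$ equals $b_j$ if both windows lie in half $j$, and equals $-2$ otherwise. Let $P^{(j)}$ be the sum of the $p_i$ in half $j$. By Taylor's theorem, the perturbed cost is

$$
\lambda+\delta^2D+O(\delta^3W^6),\tag{12}
$$

where

$$
D=\sum_iq_i+\tfrac{b_1}2(P^{(1)})^2+\tfrac{b_2}2(P^{(2)})^2-2P^{(1)}P^{(2)} .
$$

This holds when $\delta W^2$ is small. The base point, the directions and the implied constants depend only on $K$, and are computable by Theorem 6(1).

**Part 2 of proof: the reduction.** Run two copies of the system of Lemma 9 in sequence. Stretch each stage over one window, holding its state and input throughout the window. Use the data (11) and the terminal vector $z$, with $p_i,q_i$ chosen as follows.

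If $b_1,b_2\le0$, let $p_i$ be the stage cost of $P$, and let $q_i$ be $1-b_{j(i)}/2$ times the stage cost of $Q$. Then

$$
D=\sum_{j=1,2}\Big(1-\frac{b_j}2\Big)\Big(Q^{(j)}-(P^{(j)})^2\Big)+\big(P^{(1)}-P^{(2)}\big)^2 .
$$

Otherwise choose $j$ with $b_j>0$. In copy $j$, let $p_i$ be $\sqrt{2/b_j}$ times the stage cost of $P'$, and let $q_i$ be the stage cost of $\Pi$. In the other copy set both to zero. Then $D=\Pi+(P')^2$.

In either case, a clique gives a trajectory with $D=0$. Conversely, if $D<1/(4M)$ then the inputs of at least one copy are good.

Round the data to rationals within $\delta^3$. Choose a rational $\delta>0$ so small that the data lie in $A_0$ and the total error in (12) is at most $\varepsilon:=\delta^2/(16M)$. This needs $O_K(\log N)$ bits, and $R$ may be chosen to depend only on $K$. If a clique exists, every $\varepsilon$-optimal trajectory has $D\le3/(16M)$, and so exhibits a clique.

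The instance is built in time $F_0(K)N^{O(1)}$ for a computable $F_0$, and $\log T=\Theta(K)$. Theorem 6(2) gives both conclusions. $\blacksquare$

## 4 Untwisted Cost Functions Are Solved By The GBE

Throughout this section the recursion is regular. Let $G$ be the group of all compositions

$$
\phi_{a_1}^{e_1}\circ\dots\circ\phi_{a_l}^{e_l},\qquad e_i=\pm1,\qquad \textstyle\sum_ie_i=0 .
$$

The inverses are used only in the analysis and the algorithm; they need not be available as stage data.

A *family* in $G$ is such an expression in which the $a_i$ depend smoothly on a parameter. A *path* is a family $\gamma_s$ with one real parameter, and its *velocity field* is $(\partial_s\gamma_s)\circ\gamma_s^{-1}$. Fix a rational $a_*\in A$ and put $\theta=\phi_{a_*}$. Moving every $a_i$ to $a_*$ joins any element of $G$ to the identity by a path.

### 4.1 Constructing The Scalar Recursion

**Lemma 11.** *For every ball with center $z$ there is an analytic family $\psi_y\in G$, indexed by the points $y$ of the ball, with $\psi_z=\mathrm{id}$ and $\psi_y(z)=y$.*

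**Proof.** For any $y_0$, the map $w\mapsto\phi_w(y_0)$ on $A^r$ is onto. By Sard's theorem it has a regular point $w_0$. The family $\phi_{w_0}^{-1}\circ\phi_{w_0+b}$ is the identity at $b=0$, and its derivative in $b$ is onto at all points near $y_0$. Composing finitely many such families gives a family $\Psi_b$ with $\Psi_0=\mathrm{id}$, for which $C(y)=\partial_b\Psi_b(y)|_{b=0}$ is onto throughout the closed ball.

Restrict $b$ to the range of $C(y)^\top$ and apply the implicit function theorem. This gives an analytic $b(y,y')$, defined for $|y-y'|$ uniformly small, with $\Psi_{b(y,y')}(y)=y'$ and $b(y,y)=0$. To obtain $\psi_y$, divide the segment from $z$ to $y$ into a fixed large number of equal pieces and compose the corresponding maps. $\blacksquare$

**Lemma 12.** *Suppose the regular recursion is untwisted. There is a vector space $\mathcal W$ of analytic vector fields on $\mathbb R^k$ with the following properties.*

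1. *It is invariant under all $(\phi_a^{\pm1})_*$ and contains all velocity fields.*
2. *For $\eta,\zeta\in\mathcal W$, the ratio $\eta H/\zeta H$ is locally constant on each level set of $H$, wherever $\zeta H\ne0$.*
3. *A field in $\mathcal W$ that is tangent to a connected component of a level set at one point is tangent to that component everywhere.*

**Proof.** **Part 1 of proof: the space $\mathcal W$.** Let $\mathcal E_p$ be the sum of the spaces $\mathcal E(w,\phi_w^{-1}(p))$ over all words $w$. By (7), $(\phi_a)_*\mathcal E_p\subset\mathcal E_{\phi_a(p)}$.

Let $\Omega$ be the set of $p$ for which there are $w_1,w_2\in A^n$ with

$$
\dim\mathcal E(w_1,p)=\dim\mathcal E(w_2,\phi_{w_2}^{-1}(p))=\rho .
$$

It is open and dense by Lemma 7. For $p\in\Omega$ and any word $w$, apply (7) to $w_1w$. Since $\rho$ is the largest possible dimension,

$$
(\phi_{w_1})_*\,\mathcal E(w,\phi_w^{-1}(p))\subset\mathcal E(w_1,p).
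$$

Thus $\dim\mathcal E_p\le\rho$, and so $\mathcal E_p=\mathcal E(w_2,\phi_{w_2}^{-1}(p))$. In particular $\mathcal E_p$ has dimension $\rho$ and varies continuously on $\Omega$. Also $(\phi_a)_*\mathcal E_p=\mathcal E_{\phi_a(p)}$ whenever both points lie in $\Omega$.

Let $\mathcal W$ consist of the analytic fields whose 1-jet at every $p\in\Omega$ lies in $\mathcal E_p$. By density and continuity it is invariant under $(\phi_a^{\pm1})_*$. It contains the fields $(\partial_\alpha\phi_a)\circ\phi_a^{-1}$. Every velocity field is a linear combination of pushforwards of these, which proves (1).

**Part 2 of proof: tangency.** By Lemma 11, the values of the fields in $\mathcal W$ span $\mathbb R^k$ at every point. By Lemma 7, a dense set of points $p\in\Omega$ have the form $\phi_{w'w''}(z)$, where $w',w''\in A^n$ and each of the two windows produces all of $\mathcal E_p$. Both gradients in $\mathcal B_{n,2n}$ are then nonzero by (R3). Since the rank is at most $2$, Eqn. (6) shows that $d(\eta H)(p)$ vanishes on $\ker dH(p)$ whenever $\eta\in\mathcal W$ and $(\eta H)(p)=0$.

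For arbitrary $\eta,\zeta\in\mathcal W$, apply this to the field $(\zeta H)(p)\,\eta-(\eta H)(p)\,\zeta$. It shows that the form

$$
(\zeta H)\,d(\eta H)-(\eta H)\,d(\zeta H)
$$

vanishes on $\ker dH$ at $p$. By continuity it does so everywhere, which is (2).

Near any point there is $\zeta\in\mathcal W$ with $\zeta H\ne0$. By (2), the zeros of $\eta H$ therefore form an open and closed subset of each level set. This is (3). $\blacksquare$

**Proposition 13.** *Suppose the regular recursion is untwisted. Then the level sets of $H$ are connected. For each $\lambda\in H(\mathbb R^k)$ there is a surjective analytic submersion $v^\lambda:\mathbb R^k\to\mathbb R$, with connected fibers and with the sign of $H-\lambda$, such that each $\gamma\in G$ satisfies*

$$
v^\lambda\circ\gamma=\bar\gamma\circ v^\lambda
$$

*for an increasing analytic diffeomorphism $\bar\gamma$ of $\mathbb R$. In particular, the recursion is levelwise monotonically backward separable.*

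**Proof.** Let $\Sigma$ be a component of a level set. It is a connected hypersurface that is closed as a subset of $\mathbb R^k$, so it divides $\mathbb R^k$ into two sides. We call the side into which $\nabla H$ points the upper side.

**Part 1 of proof: images of $\Sigma$ do not cross.** Suppose $z\in\Sigma$, $\gamma\in G$ and $\gamma(z)\in\Sigma$. Choose a path $\gamma_s$ from the identity to $\gamma$, and a smooth curve $y_s$ in $\Sigma$ from $z$ to $\gamma(z)$. With $\psi$ from Lemma 11 on a large ball, set

$$
\tilde\gamma_s=\psi_{y_s}\circ\psi_{\gamma_s(z)}^{-1}\circ\gamma_s .
$$

This path also joins the identity to $\gamma$, and $\tilde\gamma_s(z)=y_s$. Its velocity field is tangent to $\Sigma$ at $y_s$, and hence along all of $\Sigma$ by Lemma 12. By uniqueness for differential equations, no point enters or leaves $\Sigma$ along the path. Thus $\gamma$ preserves $\Sigma$ and each of its sides.

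**Part 2 of proof: the images form a line.** The group $G$ is transitive by Lemma 11. By Part 1, the sets $\gamma(\Sigma)$ partition $\mathbb R^k$, and each has a well-defined upper side. The map

$$
(\tau,q)\mapsto\psi_{z+\tau\nabla H(z)}(q),\qquad q\in\Sigma,
$$

is an analytic chart near $(0,z)$. These charts and their images under $G$ show that the sets $\gamma(\Sigma)$ are the leaves of an analytic foliation whose upper sides vary continuously.

A transverse curve crosses all leaves in the same sense. Each leaf separates $\mathbb R^k$, so the curve meets it at most once. Short transversals therefore serve as charts, making the space of leaves a connected analytic one-dimensional manifold, provided it is Hausdorff.

Two points $y,y'$ lie on different leaves exactly when $\psi_y^{-1}(y')\notin\Sigma$. This is an open condition, and the quotient map of a foliation is open, so the space of leaves is Hausdorff. Removing any point disconnects it, so it is a line.

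Let $v_\Sigma:\mathbb R^k\to\mathbb R$ be the quotient map, increasing toward upper sides and zero on $\Sigma$. Each $\gamma\in G$ permutes the leaves and respects upper sides. It therefore induces an increasing analytic diffeomorphism of $\mathbb R$.

**Part 3 of proof: level sets are connected.** Write $\Sigma(y)$ for the component of the level set through $y$. Suppose $z'\notin\Sigma(z)$. We claim that $y'\notin\Sigma(y)$ for all $(y,y')$ near $(z,z')$. Put $v=v_{\Sigma(z)}$, and assume $v(z')>0$; the other case is symmetric.

First, some piecewise smooth curve $c$ from $z$ to $z'$ has $dv(\dot c)>0$. To see this, let $O$ be the set of endpoints of such curves from $z$. It is open. In a convex chart with $v$ as one coordinate, a point lies in $O$ as soon as the chart contains a point of $O$ with no larger value of $v$. Hence $O$ meets each leaf in an open and closed subset, so it is a union of leaves. The same observation shows that the interval $v(O)$ has no finite upper end. Thus $O=\{v>0\}$.

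Next, the differential of $v_{\Sigma(y)}$ at a point $p$ is a positive multiple of the pullback of $dH(y)$ by $\psi_y\circ\psi_p^{-1}$. This pullback is continuous in $(y,p)$. For $(y,y')$ near $(z,z')$, the function $v_{\Sigma(y)}$ is therefore strictly increasing along

$$
c(\tau)+(1-\tau)(y-z)+\tau(y'-z'),\qquad 0\le\tau\le1 .
$$

This proves the claim.

By the claim, the components of the level sets of $H$ form a Hausdorff space. It is a connected one-dimensional manifold on which $H$ is everywhere a local coordinate. So it is an interval, and $H$ is strictly monotone on it. Each level set is therefore connected, and we may take $v^\lambda=v_{\{H=\lambda\}}$.

**Part 4 of proof: the representation maps.** The map $\theta^t\circ\phi_a\circ\theta^{-t-1}$ belongs to $G$. Let $g_t(a,\cdot)$ be the diffeomorphism of $\mathbb R$ that it induces, and let $v_t=v^\lambda\circ\theta^t$. Then (4) holds. $\blacksquare$

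### 4.2 Solving The GBE In Polynomial Time

The functions $v^\lambda$ need not be computed, because the GBE only requires us to compare their values. Write $y\preceq_\lambda y'$ if $v^\lambda(y)\le v^\lambda(y')$. By (R2) and Proposition 13, this holds exactly when

$$
\exists\, w\in A^r:\qquad H\big(\phi_w(\theta^{-r}(y))\big)=\lambda\le H\big(\phi_w(\theta^{-r}(y'))\big).\tag{13}
$$

This is a fixed semialgebraic condition on $(\lambda,y,y')$.

**Proposition 14.** *The instances of a regular untwisted recursion can be solved in time $L^{O(1)}$.*

**Proof.** Given a rational $\lambda$, we will either certify that all feasible costs are at least $\lambda$, or find a trajectory of cost below $\lambda+\varepsilon/2$. Costs have modulus $2^{O(L)}$ by Theorem 6(1), so $O(L)$ bisection steps then suffice. The task is trivial if $\lambda$ lies outside the interval $H(\mathbb R^k)$, so assume it lies inside.

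**Part 1 of proof: the exact recursion.** Discard all pairs $(x,t)$ that lie on no feasible trajectory. For each remaining pair, fix one feasible head from $(x_0,0)$ to $(x,t)$, and let $h_{x,t}$ be the composition of its stage maps. The *position* of a tail starting at $(x,t)$ is $h_{x,t}(z(t))$. Prefixing a transition from $(x,t)$ to $(x',t+1)$, with datum $a$, changes positions by

$$
\tau=h_{x,t}\circ\phi_a\circ h_{x',t+1}^{-1}\in G .
$$

This map preserves $\preceq_\lambda$. So it is enough to keep one $\preceq_\lambda$-least tail at each $(x,t)$, working backward in time. This is the GBE for $J^\lambda$.

**Part 2 of proof: rounding.** Let the integer $\Lambda\ge2$ be a Lipschitz constant, on the ball of radius $R+1$, for $H$ and for all maps $\phi_a^{\pm1}$ in the instance. By Theorem 6(1) we may take $\log\Lambda=O(L)$. When $\tau$ is applied to a position, every intermediate vector occurs on a feasible trajectory, and so has norm at most $R$. Within distance $\Lambda^{-2T}/2$ of a position, $\tau$ therefore magnifies errors by at most $\Lambda^{2T}$, and can be evaluated to polynomially many bits in polynomial time.

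Put $\delta=\varepsilon\Lambda^{-2(T+1)^2}/(6T+6)$. Since $v^\lambda$ is a submersion, compactness gives $\delta'\in(0,\delta)$ with the following property. For every $|y|\le R+1$ there is $y^-$ within $\delta$ of $y$, such that each point within $\delta'$ of $y^-$ is $\preceq_\lambda$ each point within $\delta'$ of $y$. By (13), the supremum of such $\delta'$ is a semialgebraic function of $(\lambda,R,\delta)$. Hence we can compute such a $\delta'$ with polynomially many bits.

Whenever the recursion needs a vector, approximate it within $\delta'$ by a rational $y$. Then approximate a corresponding $y^-$ within $\delta'$ by a point of a fixed rational grid. The result is within $3\delta$ of the vector and $\preceq_\lambda$ it. At each $(x,t)$ keep a least rounded candidate $\hat p(x,t)$, together with its tail.

By backward induction, $\hat p(x,t)$ is $\preceq_\lambda$ the position of every tail from $(x,t)$. Its distance from the position of the stored tail is at most

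$$
3\delta(T+1)\Lambda^{2T^2}\le\varepsilon\Lambda^{-2T-1}/2 .
$$

If $H(\hat p(x_0,0))\ge\lambda$, all feasible costs are at least $\lambda$. Otherwise the stored trajectory has cost below $\lambda+\varepsilon/2$. $\blacksquare$

### 4.3 Main Result: A Converse To The GBE

**Theorem 15.** *Fix a regular recursion on $\mathbb R^k$ and let $n=k(k+1)$. The following are equivalent.*

* **(a)** *The recursion is levelwise monotonically backward separable.*
* **(b)** *$\mathcal B_{n,2n}$ has rank at most $2$ everywhere.*

*If they hold, the GBE with bisection solves all instances in polynomial time. If they fail, solving instances is W[1]-hard with parameter $T$, and under ETH is impossible in time $F(T)L^{o(\log T)}$ for any computable $F$. Hence, if FPT $\ne$ W[1], they are also equivalent to:*

* **(c)** *Some algorithm solves all instances in polynomial time.*

*The same statements hold if stage data and terminal vectors are restricted to arbitrary nonempty open sets.*

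**Proof.** By Lemma 8, (b) says that the recursion is untwisted. Lemma 5 and Proposition 13 show that this is equivalent to (a). Proposition 14 and Theorem 10 give the remaining claims. $\blacksquare$

Condition (b) is decidable from $\phi$ and $H$ by Theorem 6(1). We next show that the scalar recursions can depend on the level only when they are affine.

**Theorem 16.** *For a regular untwisted recursion, at least one of the following holds.*

1. *On every instance, $J$ itself is monotonically backward separable.*
2. *For every $\lambda$, the maps in (4) can be chosen as $g_t(a,y)=c_t(a)+\beta_t(a)y$ with $\beta_t>0$.*

**Proof.** Fix $z_0$, and let $\ell_\lambda$ be the line spanned by $dv^\lambda(z_0)$. By transitivity, $\ell_\lambda$ determines the fibers of $v^\lambda$. It depends analytically on $\lambda$, since it is spanned by $d(H\circ\psi_y)(z_0)$ whenever $\psi_y(z_0)=y$ and $H(y)=\lambda$.

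If $\ell_\lambda$ is constant, all the $v^\lambda$ have the same fibers, namely the level sets of $H$. We may then use $H$ in place of $v^\lambda$ in Part 4 of the proof of Proposition 13, which gives (1).

Otherwise the lines span a space of dimension $j\ge2$. By analyticity, a proper subspace contains $\ell_\lambda$ only for a discrete set of $\lambda$. Given $\lambda_0$, we can therefore choose $\lambda_1,\dots,\lambda_j$ so that any $j$ of these $j+1$ lines are independent. By transitivity, the differentials of $y_i=v^{\lambda_i}-v^{\lambda_i}(z_0)$ have the same pattern of dependence at every point. Near $z_0$ we thus have $y_0=F(y_1,\dots,y_j)$, with $F$ analytic and all $c_i=\partial_iF(0)$ nonzero.

We now use the classical rigidity of webs [5]. A velocity field projects under each $y_i$ to an analytic field $f_i$ on the line, and

$$
f_0(F(y))=\sum_{i=1}^j\partial_iF(y)\,f_i(y_i).
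$$

Suppose the least order of vanishing at $0$ among the $f_i$ is a finite $d\ge2$, and let $e_i$ be their coefficients of degree $d$. Then $e_0(\sum c_iy_i)^d=\sum c_ie_iy_i^d$. The mixed terms force $e_0=0$, and then all $e_i=0$, a contradiction. So $(f_0,\dots,f_j)$ is determined by its 1-jet at $0$.

The velocity fields form a vector space, because paths through the identity can be composed and rescaled. The fields $f_0$ therefore form a finite-dimensional space $\mathfrak l$. It is invariant under $G$, and differentiating this invariance shows that it is a Lie algebra. Its fields have no common zero. By Lie's classification [23], $\mathfrak l$ is one-dimensional, or two-dimensional and non-abelian, or $\mathfrak{sl}_2(\mathbb R)$. In the last case it contains a field with a simple zero.

In the first two cases, $\mathfrak l$ or $[\mathfrak l,\mathfrak l]$ is an invariant line of fields. Its generator vanishes nowhere, by transitivity. In a coordinate that makes the generator constant, $G$ acts by affine maps. This gives (2) at $\lambda_0$.

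It remains to exclude $\mathfrak{sl}_2(\mathbb R)$. In that case $G$ maps onto the identity component $PSL_2(\mathbb R)$ of $\operatorname{Aut}\mathfrak l$. Choose $\gamma$ whose image has order two. This image preserves no two-dimensional subalgebra, so $\bar\gamma$ has no fixed point. Then $\bar\gamma^2$ has no fixed point and acts trivially on $\mathfrak l$. It therefore commutes with every $\bar\gamma'$, $\gamma'\in G$.

A field with a simple zero gives $\gamma'\in G$ such that $\bar\gamma'\ne\mathrm{id}$ has a fixed point. Its fixed points are isolated and invariant under $\bar\gamma^2$, so there are infinitely many. The set $\{z:v^{\lambda_0}(\gamma'(z))=v^{\lambda_0}(z)\}$ then has infinitely many components. But it is semialgebraic by (13), a contradiction. $\blacksquare$

### 4.4 Examples: The Scope Of The Main Result

**Example 1 (The line search is needed).** Let $\phi_{(c,\beta)}(y,s)=(c+\beta y,\beta s)$ and $H=y/s$, with $\beta,s>0$. When the $\beta$ are survival probabilities, this is the stochastically stopped cost of [15] divided by the probability of never stopping. The recursion is regular in the coordinates $(y,s-1/s)$. The function $v=y-\lambda s$ satisfies $v\circ\phi_{(c,\beta)}=c+\beta v$, so it is tractable. However, $J$ is not monotonically backward separable: the heads $(c,\beta)=(0,1)$ and $(2,1)$ rank the tails $(0,1)$ and $(1,2)$ in opposite orders.

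**Example 2 (The exponent cannot be improved).** Let $\phi_a(z)=z+a$ on $\mathbb R^2$ and $H=z_2-z_1^2$. This recursion is regular and twisted. Since $H$ is concave, some vertex of the convex hull of the attainable sums is optimal. Gusfield's halving argument lists these vertices in time $L^{O(\log T)}$ [12,22].

**Example 3 (Invertibility is needed).** Let $\phi_{(a,c)}(z)=(a,\ z_2+c+az_1)$ and $H=z_2$, so that $\partial\phi/\partial z$ is singular. The cost contains the products $a_ta_{t+1}$ and satisfies (5). Yet it is minimized in polynomial time by adding the previous transition to the state. The sum-plus-maximum cost of [15,16] also lies outside Definition 1. It is minimized in polynomial time by trying each possible value of the maximum.

## 5 Application: Combining Backward Separable Cost Functions

We first consider adding a running cost, which Jones and Peet showed can destroy monotone backward separability. No regularity is needed here.

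**Corollary 17.** *Let $J$ be the cost of any recursion, and consider $J+\sum_tc(x(t),u(t),t)$, where the table $c$ is part of the instance. If $\partial_{a_s}\partial_{a_t}J_T\equiv0$ for all $s<t<T$, this cost is additively separable for each fixed terminal state. Otherwise the hardness conclusions of Theorem 10 hold for it.*

**Proof.** The first claim follows because $A$ is connected. The new cost is given by the recursion $(z,y)\mapsto(\phi_a(z),y+c)$ with output $H(z)+y$. Choose directions in $a_s$ and $a_t$ with nonzero mixed derivative, and cancel their first-order effects by changing $c_s$ and $c_t$. Both gradients are nonzero and (5) holds, so the new recursion is twisted. $\blacksquare$

For example, the GBE solves both the nested square root cost $\sqrt{a_0+\sqrt{a_1+\cdots}}$ and the stochastically stopped cost of [15]. Adding a running cost to either gives a W[1]-hard problem, even with positive costs and stopping probabilities in $(0,1)$.

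We next consider the $k$-separable costs $H(J_1,\dots,J_k)$ of [19], with separate data for each component.

**Corollary 18.** *Let $k\ge2$. Suppose a regular recursion has $A=A_1\times\dots\times A_k$ and*

$$
\phi_a(z)=\big(\phi^1_{a^1}(z_1),\dots,\phi^k_{a^k}(z_k)\big),
$$

*and that all partial derivatives of $H$ are positive. Assume FPT $\ne$ W[1]. Then its instances can be solved in polynomial time if and only if there are analytic diffeomorphisms $\chi_i$ of $\mathbb R$, constants $\beta_i\ne0$, functions $c_i$ and an increasing function $h$ with*

$$
\chi_i\circ\phi^i_{a^i}=\beta_i\chi_i+c_i(a^i),\qquad H(z)=h\Big(\sum_i\chi_i(z_i)\Big).
$$

*In that case $J$ is an increasing function of an additively separable cost.*

**Proof.** If the formulas hold, then $v_t=\sum_i\beta_i^t\chi_i-h^{-1}(\lambda)$ satisfies (4), with each $g_t(a,\cdot)$ a translation. This gives the last claim, and Theorem 15 gives the algorithm.

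Conversely, a polynomial-time algorithm forces the recursion to be untwisted. Let $\mathcal W_i$ be the space of fields of the form $f(z_i)\,\partial/\partial z_i$ in $\mathcal W$. It is invariant under the stage maps and contains the velocity fields of component $i$. It is nonzero by (R2).

By Lemma 12(2), the ratio of two fields in $\mathcal W_i$ is locally constant on level sets of $H$. Since $k\ge2$, the coordinate $z_i$ varies freely on these sets. Hence $\dim\mathcal W_i=1$. Its generator vanishes nowhere by transitivity, so it equals $\partial/\partial\chi_i$ for an analytic coordinate $\chi_i$.

In this coordinate each $\phi^i_{a^i}$ is affine. The velocity fields are constant, so the slope does not depend on $a^i$. The range of $\chi_i$ is an interval invariant under nonzero translations, so it is $\mathbb R$.

By Lemma 12(2) and Proposition 13, the direction of the gradient of $H$ in the coordinates $\chi$ is constant on each level set. The level sets are therefore hyperplanes. Being disjoint, they are parallel. Rescaling the $\chi_i$ gives the stated form of $H$. $\blacksquare$

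## 6 Conclusion

For regular recursions on finite-state systems, and assuming FPT $\ne$ W[1], a cost can be optimized in polynomial time exactly when each of its levels is decided by a monotonically backward separable cost. Within this class, no algorithm reaches further in polynomial time than the GBE with a line search, and a rank test identifies the costs that it solves.

The hardness theorem holds for every twisted recursion, while the converse direction has been proved only for regular ones. The lower bounds concern running time polynomial in $\log(1/\varepsilon)$, and do not exclude approximation schemes polynomial in $1/\varepsilon$. We have not classified non-invertible or non-smooth recursions, where Example 3 shows that further tractable cases exist.
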